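\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}

\title{Nearly Parametric Log-Loss Rates in Polynomial Time\\
under the Latent Class Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The latent class model describes a table of probabilities as a mixture of $r$
product distributions. Given $n$ observations from a table with $k$ rows and
columns, penalized maximum likelihood has Kullback--Leibler risk of order $rk/n$,
up to logarithms, but no efficient algorithm is known to compute it. The
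guarantees for efficient spectral estimators are in total variation, and they
yield only $\sqrt{rk/n}$ in this loss. This paper closes the gap for every fixed
$r$. One convex program, which does not depend on $r$, has risk $k/n$ up to
logarithmic factors. It needs no anchor words, no separation between the classes
and no lower bound on the probabilities. The bound tolerates misspecification and
extends to a single trajectory of a Markov chain that need not mix. The power of
the logarithm grows with $r$. For large $r$, and for low-rank tables with signed
factors, a second estimator has risk $(rk/n)^{2/3}$ up to a fixed power of $\ln n$.
\end{abstract}
\maketitle

\section{Introduction}

Much of the data on language and behavior arrives as a table of counts: words
against documents, words against the words that follow them, states against their
successors. Most cells of such a table are empty, and a learner has to give them
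probabilities anyway. The usual remedy is to suppose that the row and the column
are independent given a hidden class with $r$ values. This is the latent class
model, also called probabilistic latent semantic analysis \cite{hofmann} or the
aggregate Markov model \cite{saul}. Fitted tables are judged by their log loss on
new data, that is, by Kullback--Leibler (KL) divergence. This loss requires small
probabilities to be estimated more accurately than large ones.

Falahatgar, Ohannessian and Orlitsky \cite{foo} showed that the global minimizer
of a penalized negative log-likelihood has KL risk $\widetilde O(rk/n)$, which is
optimal up to logarithms. Their objective is not convex, and their algorithm is
only guaranteed to approach stationary points. Efficient estimators were given by
Huang et al.\ \cite{hkkv}, Jain and Orlitsky \cite{jo}, and Chhor, Klopp and
Tsybakov \cite{ckt}. The last two reach the nearly optimal $\ell_1$ error
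$\widetilde O(\sqrt{rk/n})$. However, an $\ell_1$ error of $\epsilon$ allows mass
$\epsilon$ to fall on nearly impossible cells. These results therefore bound the
squared Hellinger distance, and the KL divergence after smoothing, only by
$\widetilde O(\sqrt{rk/n})$. Other analyses require the nonzero entries to have
comparable sizes \cite{caoxie,zhu}, or require anchor words or anchor states
\cite{agm,duan,kewang}. To our knowledge, it has been open whether a polynomial
time estimator can attain KL risk $\widetilde O(k/n)$ over the whole model, even
for a fixed number of classes. This paper makes three contributions.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} gives such an estimator. For every fixed $r$,
the number of observations that an efficient learner needs for KL risk $\epsilon$
falls from $\widetilde O(\min\{k/\epsilon^2,\,k^2/\epsilon\})$ to
$\widetilde O(k/\epsilon)$. The running time does not depend on $r$, and the model
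only has to hold approximately.
\item[(b)] Theorem~\ref{thm:markov} gives the same rate when the rows are chosen
adaptively. This covers one trajectory of a Markov chain, with no condition on its
mixing time or stationary distribution.
\item[(c)] The logarithmic factor in (a) and (b) is exponential in $r$.
Theorem~\ref{thm:signed} treats every $r$, and every table of ordinary rank $r$.
It improves $(rk/n)^{1/2}$ to $(rk/n)^{2/3}$, which is still short of the minimax
rate.
\end{enumerate}

\textbf{Preliminaries:}
All tables are $k_1\times k_2$ with $k_1,k_2\ge2$. Put $k=k_1+k_2$ and assume
$n\ge k$. Square roots, squares, quotients and inequalities of tables are
entrywise, and $A+\tau$ adds the number $\tau$ to every entry. The spectral,
Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For
nonnegative tables or vectors,
\[
H^2(A,B)=\sum_x\big(\sqrt{A_x}-\sqrt{B_x}\big)^2,\qquad
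\KL(A\|B)=\sum_x\Big(A_x\ln\frac{A_x}{B_x}-A_x+B_x\Big).
\]
For probability distributions these are the squared Hellinger distance and the KL
divergence. The letter $C$ denotes an absolute constant that may change from line
to line.

\section{The Algorithm: Regularized Root Likelihood (RRL)}

The data are $n$ cells $x_t=(i_t,j_t)$, and $X_{ij}$ is the number of times that
the cell $(i,j)$ occurs. The algorithm estimates the \emph{square root} of the
table of expected counts. Define regularized root likelihood (RRL) as follows.
\begin{enumerate}
\item Set $\tau=(\ln n)/k$ and $\lambda=8\sqrt{k\ln n}$. Let $\cB$ be the box of
tables $S$ with $\sqrt\tau\le S\le3\sqrt n$.
\item Form the regularized Poisson loss
\[
\cL(S)=\sum_{i,j}\big(S_{ij}^2-2(X_{ij}+\tau)\ln S_{ij}\big).
\]
\item Find $\hat S\in\cB$ that minimizes $\cL(S)+2\lambda\|S\|_*$ over $\cB$ to
within an additive error of $k$.
\item Output the probability table $\hat P=\hat S^2/\|\hat S\|_F^2$.
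\end{enumerate}
The objective is convex. Its Lipschitz constant on $\cB$ and the diameter of $\cB$
are polynomial in $n$. Projected subgradient descent therefore completes step 3 in
polynomially many iterations, each of which costs one singular value
decomposition. The output is a table of predictions, not a factorization.

Penalizing the root of a density goes back to Good and Gaskins \cite{good}. Amini
et al.\ \cite{amini} added a small constant to every entry in order to regularize
sparse networks. The root is useful here because $\cL$ is strongly convex in $S$
for every data set, and the Frobenius distance between roots is the Hellinger
distance. The difficulty is that taking roots does not preserve rank. The next
section shows how much of the low-rank structure survives.

\section{The Latent Class Model (LCM)}

\begin{definition}
A probability table $P$ belongs to the latent class model $\cM_r$ if
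\[
P_{ij}=\sum_{\ell=1}^r u_{i\ell}v_{j\ell}
\qquad\text{for some } u_{i\ell}\ge0,\ v_{j\ell}\ge0.
\]
\end{definition}

Equivalently, $P$ has nonnegative rank at most $r$. The factors may contain zeros,
may range over many orders of magnitude and may be nearly collinear.

Until Section~\ref{sec:ext}, the cells $x_1,\dots,x_n$ are independent but need
not have the same law. We write $P$ for the average of their laws and
$\Lambda=\E X=nP$. This includes independent draws from $P$. It also includes
topic models, in which row $i$ is a document of any fixed length and its words are
drawn from its own mixture of $r$ topics.

\subsection{Population Analysis}

The square root is singular at zero, so no polynomial of low degree approximates
it well over the whole range of the entries. Nonnegativity gives a way around
this. If each $v_{j\ell}$ changes by a bounded factor, then so does every entry of
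column $j$, because the terms cannot cancel. The columns can thus be sorted into a
small number of groups, and within each group a Taylor series converges
geometrically.

\begin{lemma}\label{lem:root} (Approximate rank of the root)
Let $L\ge1$ be an integer and let $A_{ij}=\sum_{\ell=1}^r u_{i\ell}v_{j\ell}$ have
nonnegative factors. Suppose that $v_{j\ell}\ge2^{-L}\max_{\ell'}v_{j\ell'}$ for
all $j$ and $\ell$. Then there is a table $B$ such that
\[
\sqrt A\le B\le(1+3^{-L})\sqrt A,\qquad \rank B\le r(L+1)^{2r-2}.
\]
\end{lemma}

Taylor expansions were used to bound approximate rank by Xu \cite{xu} and by Udell
and Townsend \cite{udell}, for smooth functions of latent variables.
Lemma~\ref{lem:root} gives a relative error up to the singularity. Its condition
on $v$ can be enforced by adding a negligible amount of mass. Define
\begin{equation}\label{eq:R}
L_r=\big\lceil\log_2(2rn/k)\big\rceil,\qquad R_r=r(L_r+1)^{2r-2}.
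\end{equation}

\begin{lemma}\label{lem:pop} (A low-rank target)
For every probability table $P$, every $r\ge1$ and every $P^*\in\cM_r$, there is
$B\in\cB$ of rank at most $R_r+1$ such that
\[
\KL(nP+\tau\,\|\,B^2)\le2n\,\KL(P\|P^*)+9k\ln n.
\]
\end{lemma}

The groups of columns appear only in the proofs. RRL never has to find them.

\section{Regularized Root Likelihood with the Latent Class Model}

The risk bound has three steps. Theorem~\ref{thm:conc} controls the standardized
counts in spectral norm. Theorem~\ref{thm:det} turns such control into a bound on
the error of $\hat S$. Theorem~\ref{thm:main} combines the two with
Lemma~\ref{lem:pop}. Put
\begin{equation}\label{eq:W}
S_0=\sqrt{\Lambda+\tau},\qquad W=\frac{X-\Lambda}{\sqrt{\Lambda+\tau}}.
\end{equation}

\begin{theorem}\label{thm:conc} (Concentration of the standardized counts)
If $x_1,\dots,x_n$ are independent, then $\|W\|\le8\sqrt{k\ln n}$ with probability
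at least $1-n^{-4}$.
\end{theorem}

{\bf Remark:} Without $\tau$, one observation in a very unlikely cell would make
$\|W\|$ large. Chaudhuri, Chung and Tsiatas \cite{cct} introduced inflated degrees
in the normalized graph Laplacian. Qin and Rohe \cite{qr} showed that the
inflation bounds the summands in the matrix Bernstein inequality, so that no
minimum degree is needed. Our proof applies their argument to a normalization of
each cell. The added mass is only $k_1k_2\tau\le(k\ln n)/4$.

Let $g(\rho)=\rho-1-\ln\rho\ge0$. For a positive table $S$, define
\[
\cD(S)=\|S-S_0\|_F^2+2\sum_{i,j}(X_{ij}+\tau)\,g\big(S_{ij}/(S_0)_{ij}\big).
\]

\begin{theorem}\label{thm:det}
Let $X$ and $\Lambda$ be any nonnegative tables, and define $S_0$ and $W$ by
\eqref{eq:W}. If step 3 of RRL is run with any $\lambda\ge\|W\|$, then for every
$B\in\cB$,
\[
\|\hat S-S_0\|_F^2\le3\cD(B)+64\lambda^2\rank B+2k.
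\]
\end{theorem}

\begin{theorem}\label{thm:main} ({\bf Main Theorem})
Let $x_1,\dots,x_n$ be independent, let $P$ be the average of their laws, and let
$\hat P$ be the output of RRL. For every $r\ge1$ and every $P^*\in\cM_r$, with
$R_r$ as in \eqref{eq:R},
\begin{align*}
\E\,H^2(P,\hat P)&\le C\Big(\KL(P\|P^*)+\frac{R_r\,k\ln n}{n}\Big),\\
\E\,\KL(P\|\hat P)&\le C\ln n\,\Big(\KL(P\|P^*)+\frac{R_r\,k\ln n}{n}\Big).
\end{align*}
In particular,
\[
\sup_{P\in\cM_r}\E\,\KL(P\|\hat P)\le
C\,\frac{rk}{n}\,(\ln n)^2\Big(\log_2\frac{8rn}{k}\Big)^{2r-2}.
\]
\end{theorem}

{\bf Remark 1 (Optimality):}
Let $r\le\min(k_1,k_2)$ and $n\ge rk$. The class $\cM_r$ contains all
distributions supported on $r$ given rows, or on $r$ given columns. It therefore
contains all distributions on some set of at least $rk/2$ cells. The minimax
$\ell_1$ risk for these is at least of order $\sqrt{rk/n}$ \cite{hjw}. Since
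$\KL\ge H^2\ge\frac14\|\cdot\|_1^2$, every estimator has worst-case risk
$\Omega(rk/n)$ in both of our losses. RRL is thus minimax up to logarithmic
factors for fixed $r$, and up to a factor $n^{o(1)}$ for $r=o(\ln n/\ln\ln n)$.

{\bf Remark 2 (Conditional probabilities):}
Let $p$ be the row marginal of $P$. By the chain rule,
\[
\sum_i p_i\,\KL\big(P(\cdot\mid i)\,\|\,\hat P(\cdot\mid i)\big)
\le\KL(P\|\hat P).
\]
The left side is the loss for bigram models studied in \cite{foo}. In a topic
model it is the excess log loss per word on new words from the same documents.
Theorem~\ref{thm:main} bounds it with no condition on the word frequencies or the
document lengths.

{\bf Remark 3 (Role of nonnegativity):}
Lemma~\ref{lem:root} does not extend to signed factors. The $m\times m$ table
$\sin^2(\pi(i-j)/m)$ has rank three for $m\ge3$. Its root is a circulant matrix
whose singular values decay only quadratically, like the Fourier coefficients of
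$|\sin|$. The next section treats such tables by another method.

\section{Markov Chains and Tables of Large Rank}\label{sec:ext}

{\bf Adaptively chosen rows.}
Let $M$ be a row-stochastic table with rows $M_i$. At time $t$ the row $i_t$ is
chosen in any way from the past. Given the past and $i_t$, the column $j_t$ is
drawn from $M_{i_t}$. A Markov chain is the case $i_{t+1}=j_t$. Let $N_i$ be the
number of visits to row $i$, and let $\hat M_i=\hat P(\cdot\mid i)$.

\begin{theorem}\label{thm:markov}
Suppose that $M$ has nonnegative rank at most $r$. Put
$J=\lceil\log_2n\rceil+1$ and run RRL with $\lambda=32\sqrt{Jk\ln n}$. With
probability at least $1-n^{-2}$,
\[
\sum_i\frac{N_i}{n}\,\KL(M_i\|\hat M_i)\le\frac kn\,(C\ln n)^{2r+3}.
\]
\end{theorem}

The earlier bounds for low-rank chains in \cite{duan,zhangwang,zhu} depend on the
mixing of the chain and on its stationary probabilities.
Theorem~\ref{thm:markov} weights each state by its observed frequency, and it
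applies even to chains that are not ergodic.

{\bf Large rank and signed factors.}
Now let $P$ be any probability table of ordinary rank at most $r$, where $r$ is
known. Split $3n$ independent draws from $P$ into three equal parts, with
empirical distributions $\hat P_1,\hat P_2,\hat P_3$. Put
\[
\eta=\frac{rk\ln n}{n},\qquad \theta=\eta^{2/3},\qquad
\xi=8\sqrt{\frac{k\ln n}{n}}.
\]
The following estimator maximizes a likelihood near a spectral estimate.
\begin{enumerate}
\item[(a)] Let $\hat p$ and $\hat q$ be the marginals of $\hat P_1$. Set
$a_i=(\hat p_i+1/k_1)/2$, $b_j=(\hat q_j+1/k_2)/2$ and $\nu_{ij}=a_ib_j$.
\item[(b)] Let $G$ be the singular value decomposition of $\hat P_2/\sqrt\nu$,
truncated to rank $r$.
\item[(c)] Let
$\Phi(Q)=\sum_{i,j}(\hat P_3+\theta\nu)_{ij}\ln(Q+\theta\nu)_{ij}$. Find a
probability table $\hat Q$ that maximizes
\[
\Phi(Q)-n\big(\|Q/\sqrt\nu-G\|_*-4r\xi\big)_+
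\]
over all probability tables, to within an additive error of $\theta$.
\item[(d)] Output $\tilde P=(\hat Q+\theta\nu)/(1+\theta)$.
\end{enumerate}
The objective in (c) is concave and has a polynomial Lipschitz constant, so this
also takes polynomial time. Steps (a) and (b) add the average degree to every
degree before normalizing, as in \cite{qr}. Jain and Orlitsky \cite{jo} use a
related normalization. The norm in (c) is the smoothed weighted trace norm of
Foygel et al.\ \cite{foygel}, applied to densities with respect to $\nu$.

\begin{theorem}\label{thm:signed}
If $\rank P\le r$ and $\eta\le1/12$, then
\[
\E\,H^2(P,\tilde P)\le C\eta^{2/3},\qquad
\E\,\KL(P\|\tilde P)\le C\eta^{2/3}\ln n.
\]
\end{theorem}

\section{Discussion}

For a fixed number of classes, prediction under the latent class model has no
computational barrier beyond logarithmic factors. A convex program nearly matches
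the global optimum of the likelihood, even when the classes are not identifiable.
Three questions remain. First, we do not know whether the rate $k/n$ can be
attained efficiently with a factor polynomial in $r$ and $\ln n$. Second, for
signed factors we reach the exponent $2/3$ and not $1$, even when $r$ is fixed.
Third, our bounds contain $\ln n$, so they say nothing when $n=O(k)$. In that
regime the $\ell_1$ guarantee of \cite{jo} is stronger.

\appendix

\section{Proof for Section 3}

We first collect some standard facts. For part (i), compare \cite{bm}.

\begin{lemma}\label{lem:kl}
Let $A$, $B$ and $B'$ be nonnegative tables or vectors.
\begin{enumerate}
\item[(i)] $H^2(A,B)\le\KL(A\|B)$. If $A\le KB$ with $K\ge1$, then
$\KL(A\|B)\le(2+\ln K)H^2(A,B)$.
\item[(ii)] If $B\ge B'>0$, then $\KL(A\|B)\le2\KL(A\|B')+4H^2(B',B)$.
\item[(iii)] If $B\ge B'$, then
$\KL(A+\tau\|B+\tau)\le\KL(A\|B')+\sum_x(B_x-B'_x)$.
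\item[(iv)] If $A\ne0$ and $B>0$, then $\KL(A\|cB)$ is minimized over $c>0$ when
$cB$ and $A$ have the same total mass.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i)--(iii) it suffices to consider single entries $a,b,b'$. Zero entries
follow by taking limits.

(i) Divide by $b$ and put $x=\sqrt{a/b}$. We must show that
\[
(x-1)^2\le2x^2\ln x-x^2+1\le\big(2+2\max(\ln x,0)\big)(x-1)^2.
\]
The left inequality is $\ln x\ge1-1/x$. For $x\ge1$, the right one reads
$2(2x-1)\ln x\le(x-1)(3x-1)$. This follows from $2\ln x\le(x-1)(x+1)/x$ and
$(x+1)(2x-1)\le x(3x-1)$. For $x\le1$, it reads $2x^2\ln x\le(x-1)(3x-1)$. This
follows from $2\ln x\le(x-1)(3-x)$ and $x^2(3-x)-(3x-1)=(1-x)^3\ge0$.

(ii) Using $\ln y\le y-1$,
\[
\KL(a\|b)-2\KL(a\|b')=a\ln\frac{b'^2}{ab}+a+b-2b'
\le\frac{(b-b')^2}{b}\le4\big(\sqrt b-\sqrt{b'}\big)^2.
\]

(iii) $\KL$ is jointly convex and homogeneous, hence subadditive. Thus
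$\KL(a+\tau\|b+\tau)\le\KL(a\|b)$. Now use $\ln(a/b)\le\ln(a/b')$.

(iv) Differentiate the convex function $c\mapsto\KL(A\|cB)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:root}}
\begin{proof}
Put $m_j=\max_\ell v_{j\ell}$. Set $B$ to zero on the columns with $m_j=0$ and on
the rows whose $u_{i\ell}$ all vanish.

Give each remaining column a type. The type consists of an index $\ell_0$ with
$v_{j\ell_0}=m_j$ and, for each $\ell\ne\ell_0$, the integer
$s_\ell\in\{0,\dots,L\}$ such that
$v_{j\ell}/m_j\in(2^{-s_\ell-1},2^{-s_\ell}]$. There are at most $r(L+1)^{r-1}$
types.

Fix a type. Let $c_{\ell_0}=1$, and let $c_\ell=\frac34\,2^{-s_\ell}$ for
$\ell\ne\ell_0$. Every column of this type satisfies
$v_{j\ell}=m_jc_\ell(1+y_{j\ell})$, where $|y_{j\ell}|\le1/3$ and
$y_{j\ell_0}=0$. Put $\alpha_i=\sum_\ell u_{i\ell}c_\ell$ and
$w_{i\ell}=u_{i\ell}c_\ell/\alpha_i$. Then
\[
A_{ij}=\alpha_im_j(1+z_{ij}),\qquad
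z_{ij}=\sum_{\ell\ne\ell_0}w_{i\ell}y_{j\ell}.
\]
The $w_{i\ell}$ are nonnegative and sum to one over $\ell$, so $|z_{ij}|\le1/3$.

Let $T$ be the Taylor polynomial of degree $L$ of $\sqrt{1+z}$ at zero, and let
$\delta=3^{-L-1}$. Every nonconstant coefficient of the series is at most $1/2$ in
absolute value. Hence, for $|z|\le1/3$,
\[
|T(z)-\sqrt{1+z}|\le\tfrac12\sum_{s>L}3^{-s}=\tfrac14\,3^{-L}
\le\delta\sqrt{1+z}.
\]
Define $B_{ij}=\sqrt{\alpha_im_j}\,T(z_{ij})/(1-\delta)$. Since
$(1+\delta)/(1-\delta)\le1+3\delta=1+3^{-L}$, the entrywise bounds hold.

Finally, expand $T(z_{ij})$ in monomials of the $r-1$ variables $y_{j\ell}$. There
are at most $(L+1)^{r-1}$ monomials, and their coefficients depend only on $i$ and
the type. The columns of one type therefore have rank at most $(L+1)^{r-1}$.
Summing over the types gives the bound on the rank.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pop}}
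\begin{proof}
Write $nP^*_{ij}=\sum_\ell u_{i\ell}v_{j\ell}$, scaled so that
$\sum_jv_{j\ell}=1$ for each $\ell$. Then $\sum_{i,\ell}u_{i\ell}=n$. Put $L=L_r$
and $m_j=\max_\ell v_{j\ell}$, so that $\sum_jm_j\le r$. Replace each $v_{j\ell}$
by $\max(v_{j\ell},2^{-L}m_j)$, and call the resulting table $A$. Then
$A\ge nP^*$, and
\[
\sum_{i,j}(A_{ij}-nP^*_{ij})\le nr2^{-L}\le k/2.
\]
In particular, $A$ has total mass at most $3n/2$.

Let $B_0$ be the table that Lemma~\ref{lem:root} gives for $A$, and put
$B=B_0+\sqrt\tau$. Its rank is at most $R_r+1$. It lies in $\cB$, because
$0\le B_0\le\frac43\sqrt{3n/2}\le2\sqrt n$ and $\tau\le n$. Moreover,
\[
0\le B-\sqrt{A+\tau}\le3^{-L}\sqrt A+\sqrt\tau.
\]
Since $9^{-L}\le k/(2n)$ and $k_1k_2\tau\le(k\ln n)/4$,
\[
H^2(A+\tau,B^2)\le2\cdot9^{-L}\cdot\tfrac32n+2k_1k_2\tau\le2k\ln n.
\]
Parts (ii) and (iii) of Lemma~\ref{lem:kl} now give
\[
\KL(nP+\tau\|B^2)\le2\KL(nP+\tau\|A+\tau)+8k\ln n
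\le2n\,\KL(P\|P^*)+k+8k\ln n.\qedhere
\]
\end{proof}

\section{Proof for Section 4}

We use the matrix Freedman and Bernstein inequalities in the following form
(\cite[Corollary 1.3]{troppF} and \cite[Theorem 6.1.1]{troppB}).

\begin{lemma}\label{lem:tropp}
Let $Z_1,\dots,Z_n$ be a martingale difference sequence of $k_1\times k_2$
matrices, and let $\E_{t-1}$ denote expectation given the past. Suppose that,
almost surely, $\|Z_t\|\le b$ and both $\sum_t\E_{t-1}Z_tZ_t^T$ and
$\sum_t\E_{t-1}Z_t^TZ_t$ have norm at most $v$. Then for every $x>0$,
\[
\Pr\Big(\Big\|\sum_tZ_t\Big\|\ge x\Big)\le
k\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).
\]
If the $Z_t$ are independent, then also
$\E\|\sum_tZ_t\|\le\sqrt{2v\ln k}+\frac13b\ln k$.
\end{lemma}

Take $v=k$, $b=2/\sqrt\tau$ and $x=8m\sqrt{k\ln n}$ with $m\ge1$. The fraction in
the exponent equals $32m^2\ln n/(1+16m/3)$, which is at least $5m\ln n$. For these
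values of $v$ and $b$, therefore,
\begin{equation}\label{eq:tail}
\Pr\Big(\Big\|\sum_tZ_t\Big\|\ge8m\sqrt{k\ln n}\Big)\le k\,n^{-5m}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:conc}}
\begin{proof}
Let $Y_t=e_{i_t}e_{j_t}^T/\sqrt{\Lambda_{i_tj_t}+\tau}$ and $Z_t=Y_t-\E Y_t$. Then
$W=\sum_tZ_t$ and $\|Z_t\|\le2/\sqrt\tau$. In the semidefinite order,
\[
\sum_t\E Z_tZ_t^T\preceq\sum_t\E Y_tY_t^T
=\sum_{i,j}\frac{\Lambda_{ij}}{\Lambda_{ij}+\tau}\,e_ie_i^T\preceq kI.
\]
The same bound holds for the transposes. Apply \eqref{eq:tail} with $m=1$, and use
$k\le n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}
\begin{proof}
Use $S^2-S_0^2=(S-S_0)^2+2S_0(S-S_0)$ and $-\ln\rho=g(\rho)-(\rho-1)$ in each
entry. This gives the identity
\[
\cL(S)-\cL(S_0)=\cD(S)-2\langle W,S-S_0\rangle.
\]
Put $\Delta=\hat S-B$. Comparing the objective at $\hat S$ and at $B$,
\[
\cD(\hat S)\le\cD(B)+2\langle W,\Delta\rangle
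+2\lambda\big(\|B\|_*-\|\hat S\|_*\big)+k.
\]
We now use the usual decomposition for nuclear norm penalties \cite{klt,nw}. Let
$R=\rank B$. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the
column space and the row space of $B$. Put $\Delta_2=\Pi\Delta\Pi'$ and
$\Delta_1=\Delta-\Delta_2$. Then $\rank\Delta_1\le2R$ and
$\|\Delta_1\|_F\le\|\Delta\|_F$. Since
$\|B+\Delta_2\|_*=\|B\|_*+\|\Delta_2\|_*$ and $\|W\|\le\lambda$,
\[
\|B\|_*-\|\hat S\|_*\le\|\Delta_1\|_*-\|\Delta_2\|_*,\qquad
\langle W,\Delta\rangle\le\lambda\big(\|\Delta_1\|_*+\|\Delta_2\|_*\big).
\]
Consequently,
\[
\cD(\hat S)\le\cD(B)+4\lambda\sqrt{2R}\,\|\Delta\|_F+k
\le\cD(B)+32\lambda^2R+\tfrac14\|\Delta\|_F^2+k.
\]
Every positive $S$ satisfies $\|S-S_0\|_F^2\le\cD(S)$, so
$\|\Delta\|_F^2\le2\cD(\hat S)+2\cD(B)$. Substituting and rearranging,
\[
\|\hat S-S_0\|_F^2\le\cD(\hat S)\le3\cD(B)+64\lambda^2R+2k.\qedhere
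\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Take $B$ from Lemma~\ref{lem:pop}. It is not random, and $\E(X+\tau)=S_0^2$. Hence
\[
\E\,\cD(B)=\sum_{i,j}\Big(B^2-S_0^2+S_0^2\ln\frac{S_0^2}{B^2}\Big)_{ij}
=\KL(\Lambda+\tau\|B^2)\le2n\,\KL(P\|P^*)+9k\ln n.
\]
When $\|W\|\le\lambda$, apply Theorem~\ref{thm:det}. By Theorem~\ref{thm:conc},
the other case has probability at most $n^{-4}$. In that case
$\|\hat S-S_0\|_F^2\le9nk_1k_2\le n^4$, since both tables lie in $\cB$. As
$\cD(B)\ge0$, we obtain
\begin{equation}\label{eq:rootrisk}
\E\|\hat S-S_0\|_F^2\le C\big(n\,\KL(P\|P^*)+R_r\,k\ln n\big).
\end{equation}

Next, $0\le S_0-\sqrt\Lambda\le\sqrt\tau$. Therefore
\begin{equation}\label{eq:unreg}
H^2(\Lambda,\hat S^2)\le2\|\hat S-S_0\|_F^2+\tfrac12k\ln n.
\end{equation}
Nonzero vectors in a Euclidean space satisfy
$\big|x/|x|-y/|y|\big|\le2|x-y|/|y|$. With $x=\hat S$ and $y=\sqrt\Lambda$, this
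gives $H^2(P,\hat P)\le4H^2(\Lambda,\hat S^2)/n$. The Hellinger bound follows from
\eqref{eq:rootrisk} and \eqref{eq:unreg}.

Finally, $\Lambda\le n$ and $\hat S^2\ge\tau\ge1/n$. By Lemma~\ref{lem:kl}(i),
\begin{equation}\label{eq:tokl}
\KL(\Lambda\|\hat S^2)\le(2+2\ln n)\,H^2(\Lambda,\hat S^2).
\end{equation}
By Lemma~\ref{lem:kl}(iv),
$n\,\KL(P\|\hat P)=\KL(\Lambda\|n\hat P)\le\KL(\Lambda\|\hat S^2)$. This proves
the KL bound. For the last statement, take $P^*=P$ and use
$L_r+1\le\log_2(8rn/k)$.
\end{proof}

\section{Proof for Section 5}

\subsection{Proof of Theorem \ref{thm:markov}}
\begin{proof}
Put $\Lambda_{ij}=N_iM_{ij}$, and define $S_0$ and $W$ by \eqref{eq:W}. The table
$\Lambda$ is now random. Theorem~\ref{thm:det} is deterministic, so it still
applies.

\emph{The noise.} For $d\in\{0,\dots,J-1\}$ and each integer $s\ge0$, define the
nonrandom numbers
\[
\beta^{(d)}_{ij}=\frac{2^dM_{ij}}{2^dM_{ij}+\tau}\in[0,1],\qquad
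\gamma^{(d,s)}_{ij}=\frac{(\beta^{(d)}_{ij})^s}{\sqrt{2^dM_{ij}+\tau}},
\]
with $0^0=1$. Let $Y_t=\gamma^{(d,s)}_{i_tj_t}e_{i_t}e_{j_t}^T$ if time $t$ is one
of the first $2^d$ visits to row $i_t$, and let $Y_t=0$ otherwise. Count $i_t$ as
part of the past at time $t$, and put $W^{(d,s)}=\sum_t(Y_t-\E_{t-1}Y_t)$. The
increments have norm at most $2/\sqrt\tau$. Each row contributes at most $2^d$
times, so
\[
\sum_t\E_{t-1}Y_tY_t^T\preceq
\sum_{i,j}2^dM_{ij}\big(\gamma^{(d,s)}_{ij}\big)^2e_ie_i^T\preceq kI,
\]
and likewise for the transposes. Apply \eqref{eq:tail} with $m=s+1$ and take a
union bound. Except with probability
$J\sum_{s\ge0}kn^{-5(s+1)}\le2Jn^{-4}\le n^{-2}$,
\[
\|W^{(d,s)}\|\le8(s+1)\sqrt{k\ln n}\qquad\text{for all $d$ and $s$.}
\]

Let $I_d=\{i:2^{d-1}<N_i\le2^d\}$. For $i\in I_d$, put
$\alpha_i=1-2^{-d}N_i\in[0,\frac12)$. Then
\[
\Lambda_{ij}+\tau=(2^dM_{ij}+\tau)\big(1-\alpha_i\beta^{(d)}_{ij}\big),\qquad
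W^{(d,s)}_{ij}=\gamma^{(d,s)}_{ij}(X_{ij}-\Lambda_{ij}).
\]
Write $(1-y)^{-1/2}=\sum_{s\ge0}c_sy^s$, where $0<c_s\le1$. It follows that
$W_{ij}=\sum_sc_s\alpha_i^sW^{(d,s)}_{ij}$ for $i\in I_d$. The rows of $W$ in
$I_d$ thus form a matrix of norm at most
$\sum_s2^{-s}\,8(s+1)\sqrt{k\ln n}=32\sqrt{k\ln n}$. Unvisited rows of $W$ are
zero. Stacking the $J$ blocks of rows gives $\|W\|\le32\sqrt{Jk\ln n}=\lambda$.

\emph{The target.} Write $M_{ij}=\sum_{\ell\le r}u_{i\ell}v_{j\ell}$ with
nonnegative factors and $\sum_jv_{j\ell}=1$. Then $\sum_\ell u_{i\ell}=1$. The
table $\Lambda+\tau$ has $r+1$ nonnegative components. The first $r$ have factors
$N_iu_{i\ell}$ and $v_{j\ell}$. The last has row factor $\tau$ and column factor
$1$, so the largest column factor in every column is $1$.

Let $L=\lceil3\log_2n\rceil$, and raise each $v_{j\ell}$ to at least $2^{-L}$.
Every entry grows by at most $n2^{-L}\le\tau/n$. Lemma~\ref{lem:root} now gives a
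table $B$ of rank at most $(r+1)(L+1)^{2r}$ such that
\[
S_0\le B\le(1+3^{-L})\sqrt{1+1/n}\;S_0\le(1+2/n)\,S_0.
\]
Since $\sqrt\tau\le S_0\le\sqrt{2n}$, we have $B\in\cB$. For $\rho\ge1$ we have
$g(\rho)\le(\rho-1)^2/2$, and so $\cD(B)\le8(n+k_1k_2\tau)/n^2\le4$.

\emph{Conclusion.} Theorem~\ref{thm:det} gives
$\|\hat S-S_0\|_F^2\le k(C\ln n)^{2r+2}$. The inequalities \eqref{eq:unreg} and
\eqref{eq:tokl} hold as before, so
$\KL(\Lambda\|\hat S^2)\le k(C\ln n)^{2r+3}$. Applying Lemma~\ref{lem:kl}(iv) to
each visited row shows that
$\sum_iN_i\,\KL(M_i\|\hat M_i)\le\KL(\Lambda\|\hat S^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:signed}}
\begin{proof}
Note that $\nu$ is a probability table with $\nu\ge1/(4k_1k_2)\ge k^{-2}$. Also,
$1/n\le\eta\le\theta\le1$ and $n\ge12k\ln n$.

\emph{The spectral estimate.} Let $p$ and $q$ be the marginals of $P$. If
$p_i\le2/k_1$, then $p_i\le4a_i$. Otherwise, the Chernoff bound gives
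\[
\Pr(p_i>4a_i)\le\Pr(\hat p_i<p_i/2)\le e^{-np_i/8}\le n^{-3}.
\]
The columns are treated in the same way. Thus $p\le4a$ and $q\le4b$, except with
probability $n^{-2}$.

Condition on a first part of the sample for which this holds. For a draw $(i,j)$
in the second part, put $Y=e_ie_j^T/\sqrt{\nu_{ij}}$. Then $\|Y\|\le k$. The
matrix $\E YY^T$ is diagonal, with entries
$\sum_jP_{ij}/(a_ib_j)\le2k_2p_i/a_i\le8k$, and likewise for $\E Y^TY$. Apply
Lemma~\ref{lem:tropp} to the centered matrices, with increment bound $2k$,
variance bound $8kn$ and $x=n\xi\le3n$. Except with probability $n^{-2}$,
\[
\|(\hat P_2-P)/\sqrt\nu\|\le\xi.
\]
Call this event $\mathcal E$. Unconditionally, it has probability at least
$1-2n^{-2}$. The table $P/\sqrt\nu$ has rank at most $r$, because $\nu$ is a
product. On $\mathcal E$, therefore, $\|G-P/\sqrt\nu\|\le2\xi$ and
$\|G-P/\sqrt\nu\|_*\le4r\xi$.

\emph{Localization.} On $\mathcal E$, the penalty in step (c) vanishes at $P$.
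Hence $\Phi(\hat Q)\ge\Phi(P)-\theta$. The values of $\Phi$ at any two probability
tables differ by at most $2\ln(2k^2/\theta)\le8\ln n$. It follows that
\[
\|\hat Q/\sqrt\nu-G\|_*\le4r\xi+(9\ln n)/n\le5r\xi.
\]
So on $\mathcal E$ the table $\hat Q$ lies in
\[
\cK=\big\{Q\text{ a probability table}:\ \|(Q-P)/\sqrt\nu\|_*\le9r\xi\big\}.
\]
This set depends only on the first part of the sample.

\emph{The basic inequality.} Write $Q_\theta=Q+\theta\nu$. As in
\cite[Chapter 4]{vdg}, we compare $P_\theta$ with a midpoint. Define
\[
z_Q=\frac{Q-P}{P_\theta}\ge-1,\qquad
f_Q=\ln\frac{Q_\theta+P_\theta}{2P_\theta}=\ln(1+z_Q/2).
\]
By concavity of the logarithm, on $\mathcal E$,
\[
\langle\hat P_3+\theta\nu,f_{\hat Q}\rangle
\ge\tfrac12\big(\Phi(\hat Q)-\Phi(P)\big)\ge-\theta/2.
\]
For $x,y\ge0$ we have $|\sqrt{(x+y)/2}-\sqrt x|\ge\frac14|\sqrt y-\sqrt x|$. The
tables $P_\theta$ and $Q_\theta$ have equal mass, so Lemma~\ref{lem:kl}(i) gives
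\[
-\langle P_\theta,f_Q\rangle
=\KL\Big(P_\theta\,\Big\|\,\frac{P_\theta+Q_\theta}{2}\Big)
\ge\tfrac1{16}H^2(P_\theta,Q_\theta).
\]
Adding the last two displays at $Q=\hat Q$ shows that, on $\mathcal E$,
\begin{equation}\label{eq:basic}
H^2(P_\theta,\hat Q_\theta)\le8\theta+16U,\qquad
U=\sup_{Q\in\cK}\langle\hat P_3-P,f_Q\rangle\ge0.
\end{equation}

\emph{The empirical process.} Condition on the first part of the sample. Let
$x_t=(i_t,j_t)$ be the draws in the third part, and let $\sigma_t$ be independent
uniform signs. The function $z\mapsto\ln(1+z/2)$ is $1$-Lipschitz on
$[-1,\infty)$. Symmetrization and the contraction lemma
\cite[Lemmas 26.2 and 26.9]{ssbd} give the first two inequalities in
\[
\E U\le\frac2n\,\E\sup_{Q\in\cK}\sum_t\sigma_tf_Q(x_t)
\le\frac2n\,\E\sup_{Q\in\cK}\sum_t\sigma_tz_Q(x_t)
\le\frac{18r\xi}{n}\,\E\Big\|\sum_tZ_t\Big\|.
\]
The third is the duality between the nuclear and spectral norms, with
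\[
Z_t=\sigma_t\,\frac{\sqrt{\nu(x_t)}}{P_\theta(x_t)}\,e_{i_t}e_{j_t}^T.
\]
Here $\|Z_t\|\le k/\theta$. The matrix $\E Z_tZ_t^T$ is diagonal, with entries
$\sum_jP_{ij}\nu_{ij}/(P_\theta)_{ij}^2\le k/\theta$, and likewise for
$\E Z_t^TZ_t$. Since $k\ln n\le n\theta$, Lemma~\ref{lem:tropp} gives
$\E\|\sum_tZ_t\|\le2\sqrt{nk\ln n/\theta}$. Therefore
\[
\E U\le288\,\eta/\sqrt\theta=288\,\theta.
\]

\emph{Conclusion.} The quantity $H^2$ is at most the $\ell_1$ distance, so
$H^2(P,P_\theta)$ and $H^2(\hat Q_\theta,\tilde P)$ are both at most $\theta$. On
$\mathcal E$, combine these bounds with \eqref{eq:basic} by the triangle
inequality for $H$. Off $\mathcal E$, use $H^2(P,\tilde P)\le2$. Together these
give $\E\,H^2(P,\tilde P)\le C\theta$. Finally,
$\tilde P\ge\theta/(2k^2)\ge1/(2n^3)$, so the KL bound follows from
Lemma~\ref{lem:kl}(i).
\end{proof}

\end{document}
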